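# Sharp parameter conditions for convex minimization over a fixed point set on Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Kimura's anchored scheme for minimizing a proper lower semicontinuous convex function over the fixed point set of a nonexpansive mapping, on a Hadamard space with convex half-spaces. We remove the assumption that some unconstrained minimizer is a fixed point. Every solvable problem satisfies an error bound, and if the parameters grow slowly relative to this bound, the iterates converge strongly to the solution nearest to the anchor. Our growth condition is also necessary for convergence on all problems in $\ell^2$ with the given bound. Under a stronger growth condition, a modified scheme converges on every Hadamard space.

*Key words and phrases.* Convex minimization, fixed point constraint, shrinking projection method, error bound, Hadamard space.

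2020 *Mathematics Subject Classification.* Primary 90C25; Secondary 47H09, 47J25.

## 1 Introduction

Given a Hadamard space $X$, a proper lower semicontinuous convex function $f\colon X\to\,]-\infty,\infty]$, and a nonexpansive mapping $T\colon X\to X$, we look for a point of
$$
S=\{x\in\operatorname{Fix}T\mid f(x)=f_*\},\qquad\text{where } f_*=\inf_{y\in\operatorname{Fix}T}f(y).
$$
We call $(f,T)$ a *solvable pair* if $f_*$ is finite and $S\ne\varnothing$.

We say that $X$ has *convex half-spaces* if $\{z\in X\mid d(x,z)\le d(y,z)\}$ is convex for all $x,y\in X$. On such a space, Kimura [9] obtained a $\Delta$-convergent method by combining resolvents with cutting planes. He then proved the following anchored version, which contains the shrinking projection method [8, 16] as the case $f=0$.

**Theorem 1.1** (Kimura [10]). *Let $X$ be a Hadamard space with convex half-spaces, and let $f$ and $T$ be as above, with $\operatorname{argmin}_Xf\cap\operatorname{Fix}T\neq\varnothing$. Let $\{\lambda_n\}\subset\,]0,\infty[$ increase to $\infty$. For $u,x_1\in X$, put $f_1=f$ and*
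$$
\begin{aligned}
X_n&=\{z\in X\mid d(Tx_n,z)\le d(x_n,z)\},\\
f_{n+1}&=f_n+i_{X_n},\\
x_{n+1}&=R_{\lambda_{n+1}f_{n+1}}u
\end{aligned}\tag{1.1}
$$
*for $n\in\mathbb N$. Then $x_n\to P_Su$.*

The hypothesis forces $f_*=\inf_Xf$, so the constraint is not allowed to change the optimal value. This excludes, for example, minimizing a nonzero linear function over a ball.

For constraints that do change the optimal value, strong convergence is known for other methods in linear spaces. The outer approximation methods of Combettes [4] use a uniform convexity assumption on the objective. The hierarchical fixed point methods of Maingé and Moudafi [12] and Marino and Xu [13] use error bounds for $T$, and apply to objectives with Lipschitz gradient. Qu, Staudigl, and Peypouquet [14] recently combined penalization with Tikhonov regularization to reach the least norm solution in a Hilbert space. They assume a constraint qualification, a summability condition of Attouch–Czarnecki type, and an interiority condition. The use of a slowly varying parameter in hierarchical minimization also appears in Cabot [3].

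In this work we treat arbitrary solvable pairs. We show that each of them satisfies an error bound described by a convex function $\rho$, which we call a gauge; see (2.4). For a given gauge, we prove that (1.1) converges to $P_Su$ for all solvable pairs with this gauge, on all Hadamard spaces with convex half-spaces, **if and only if**
$$
\#\{k\le n\mid \lambda_k>(1-\varepsilon)\lambda_n\}\cdot\rho(\varepsilon/\lambda_n)^2\to\infty
\quad\text{for every }\varepsilon\in\,]0,1[.\tag{1.2}
$$
For example, on the class of pairs with $f_*-f(x)\le L\,d(x,Tx)^\theta$ for some $L$, where $0<\theta\le1$, the choice $\lambda_n=n^\sigma$ with $\sigma>0$ works exactly when $\sigma<\theta/2$. Necessity is proved by examples in $\ell^2$. It concerns the whole class, and we do not claim it for an individual problem or in a fixed finite dimension.

We also modify the scheme so that its subproblems are convex on every Hadamard space. Under a condition stronger than (1.2), which can be met for every solvable pair, the modified scheme converges to $P_Su$ without either of the two structural assumptions of Theorem 1.1.

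## 2 Preliminaries

A Hadamard space is a complete geodesic space $X$ in which every function $g=d(z,\cdot)^2$ satisfies
$$
g((1-t)x\oplus ty)\le(1-t)g(x)+tg(y)-t(1-t)d(x,y)^2\tag{2.1}
$$
for $x,y\in X$ and $t\in\,]0,1[$. Here $(1-t)x\oplus ty$ is the point at distance $td(x,y)$ from $x$ on the geodesic from $x$ to $y$. The standard facts below can be found in [1, 11].

Property (2.1) is preserved by taking the maximum of two functions and by adding a convex function. A proper lower semicontinuous function $g$ with this property has a unique minimizer $x$, and
$$
g(x)+d(x,z)^2\le g(z)\qquad(z\in X).\tag{2.2}
$$
In particular, for a proper lower semicontinuous convex function $f$ and $\lambda>0$, the function $2\lambda f+d(u,\cdot)^2$ has a unique minimizer $R_{\lambda f}u$, which defines the resolvent. For a nonempty closed convex set $C$, we write $i_C$ for the function equal to $0$ on $C$ and to $\infty$ elsewhere, and $P_C$ for the metric projection onto $C$. The fixed point set of a nonexpansive mapping is closed and convex. Hence so is the solution set $S$ of a solvable pair.

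A bounded sequence is $\Delta$-convergent to $x$ if, for each of its subsequences $\{y_i\}$, the point $x$ is the unique minimizer of $\limsup_i d(y_i,\cdot)$. In Hilbert spaces this is weak convergence. We use three properties.

- Every bounded sequence has a $\Delta$-convergent subsequence.
- If $\{x_n\}$ is $\Delta$-convergent to $x$ and $g$ is lower semicontinuous and convex, then $g(x)\le\liminf_ng(x_n)$.
- If $\{x_n\}$ is $\Delta$-convergent to $x$, $T$ is nonexpansive, and $d(x_n,Tx_n)\to0$, then $Tx=x$.

Our examples rely on the following extension theorem.

**Theorem 2.1** (Kirszbraun–Valentine; see [2, 7]). *A nonexpansive mapping from a nonempty subset of a real Hilbert space $H$ into $H$ extends to a nonexpansive mapping from $H$ into $H$.*

A *gauge* is a convex function $\rho\colon[0,\infty[\,\to[0,\infty[$ with $\rho(0)=0$ and $\rho(t)>0$ for $t>0$. It is continuous and increasing, and
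$$
\rho(ct)\le c\rho(t)\quad(0\le c\le1),\qquad \rho(ct)\ge c\rho(t)\quad(c\ge1).\tag{2.3}
$$
A solvable pair $(f,T)$ *admits* $\rho$ if there are $o\in X$ and $a>0$ such that
$$
d(x,Tx)\ge\rho\left(a\,\frac{f_*-f(x)}{1+d(x,o)}\right)\qquad\text{whenever } f(x)<f_*.\tag{2.4}
$$
Since $1+d(x,o)\le(1+d(o,o'))(1+d(x,o'))$, the point $o$ may be replaced by any other point $o'$ after changing $a$. Under the hypothesis of Theorem 1.1, condition (2.4) is vacuous.

A *parameter sequence* is a nondecreasing sequence $\{\lambda_n\}\subset\,]0,\infty[$ diverging to $\infty$. For such a sequence and $\varepsilon\in\,]0,1[$, we put
$$
\gamma_n=1-\frac{\lambda_n}{\lambda_{n+1}},\qquad
N_n(\varepsilon)=\#\{k\le n\mid\lambda_k>(1-\varepsilon)\lambda_n\}.
$$
The indices counted by $N_n(\varepsilon)$ form an interval ending at $n$. Its first element $n-N_n(\varepsilon)+1$ tends to $\infty$ with $n$.

We say that $\{\lambda_n\}$ is *$\rho$-slow* if (1.2) holds. Both factors in (1.2) are nondecreasing in $\varepsilon$, so a $\rho$-slow sequence satisfies
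$$
N_n(\varepsilon)\rho(b/\lambda_n)^2\to\infty\qquad\text{for all }\varepsilon\in\,]0,1[\text{ and }b>0.\tag{2.5}
$$
In particular $N_n(\varepsilon)\to\infty$. Since $N_n(\varepsilon)\ge2$ implies $\gamma_{n-1}<\varepsilon$, it also follows that $\gamma_n\to0$.

## 3 Main result

We begin by showing that the existence of a gauge places no restriction on a solvable pair.

**Lemma 3.1.** *Every solvable pair $(f,T)$ on a Hadamard space $X$ admits a gauge. Moreover, let $L>0$ and $\theta\in\,]0,1]$. If*
$$
f_*-f(x)\le L\,d(x,Tx)^\theta\tag{3.1}
$$
*holds on $X$, then the pair admits $t\mapsto t^{1/\theta}$. If (3.1) holds on a neighborhood of one point of $S$, then the pair admits $t\mapsto t^{2/\theta}$.*

*Proof.* Fix $p\in S$. By lower semicontinuity, there is $\delta\in\,]0,1]$ such that $f\ge f_*-1$ on the closed ball $B$ with center $p$ and radius $\delta$. For $x$ with $f(x)<f_*$, put
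$$
R=d(x,p),\quad r=d(x,Tx),\quad \varphi(x)=\frac{f_*-f(x)}{1+R},\quad \tau=\frac{\delta}{1+R},
$$
and $x'=(1-\tau)p\oplus\tau x\in B$. The convexity of $f$ gives
$$
\delta\varphi(x)\le f_*-f(x')\le1.\tag{3.2}
$$
We have $d(p,Tx')\le\tau R$ and $d(x,Tx')\le r+(1-\tau)R$. Thus (2.1) yields
$$
\begin{aligned}
d(x',Tx')^2&\le(1-\tau)\tau^2R^2+\tau\bigl(r+(1-\tau)R\bigr)^2-\tau(1-\tau)R^2\\
&=2\tau(1-\tau)Rr+\tau r^2\le2r+r^2.
\end{aligned}\tag{3.3}
$$

For $t>0$, let
$$
\mu(t)=\inf\bigl(\{1\}\cup\{d(x,Tx)\mid f(x)<f_*,\ \varphi(x)\ge t\}\bigr).
$$
This function is nondecreasing. If $\mu(t)=0$, then (3.2) and (3.3) give points $x_k'\in B$ with $f(x_k')\le f_*-\delta t$ and $d(x_k',Tx_k')\to0$. The $\Delta$-limit of a subsequence is then a fixed point at which $f<f_*$, which is impossible. Hence $\mu>0$, and $\rho(t)=\delta\int_0^t\mu(s)\,ds$ is a gauge. By (3.2),
$$
\rho(\varphi(x))\le\delta\varphi(x)\mu(\varphi(x))\le d(x,Tx),
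$$
so the pair admits $\rho$.

If (3.1) holds on $X$, then (2.4) holds with $\rho(t)=t^{1/\theta}$ and $a=1/L$. If (3.1) holds near a point of $S$, choose $p$ and $\delta$ so that it holds on $B$. Then (3.2) and (3.3) give $\delta\varphi(x)\le L(3r)^{\theta/2}$ for $r\le1$, and $\delta\varphi(x)\le r^{\theta/2}$ for $r>1$. This proves the last assertion. □

The next lemma bounds the residual $d(x_n,Tx_n)$ from below in terms of a quantity $E_n$ that controls the distance to $P_Su$.

**Lemma 3.2.** *Let $(f,T)$ be a solvable pair on a Hadamard space $X$ with $f_*=0$, and let $\{\lambda_n\}$ be a parameter sequence. Let $u\in X$, $p=P_Su$, and $D=d(u,p)$. Let $\{x_n\}\subset X$ satisfy $f(x_n)<\infty$, and put*
$$
r_n=d(x_n,Tx_n),\qquad s_n=-\lambda_nf(x_n).
$$
*Suppose that real numbers $E_n$ satisfy*
$$
d(x_n,p)^2\le E_n\le D^2-d(u,x_n)^2+2s_n.\tag{3.4}
$$

(i) *If $f\ge0$ on $X$ and $r_n\to0$, then $E_n\to0$.*

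(ii) *If $(f,T)$ admits a gauge $\rho$, then for every $\eta\in\,]0,1]$ there is $b>0$ such that*
$$
r_n^2\ge\max\{E_n,4s_n\}\,\rho(b/\lambda_n)^2
$$
*for all sufficiently large $n$ with $E_n\ge\eta^2$.*

*Proof.* Fix $\eta\in\,]0,1]$, and let $A$ be the set of indices $n$ with $E_n\ge\eta^2$ and $E_n>4s_n$. For $n\in A$, (3.4) gives $d(u,x_n)^2\le D^2-E_n/2$ and $2s_n\ge-D^2$. Therefore
$$
E_n\le2D^2,\qquad d(u,x_n)^2\le D^2-\frac{\eta^2}2,\qquad f(x_n)\le\frac{D^2}{2\lambda_n}.\tag{3.5}
$$
Suppose that $r_n\to0$ along an infinite subset of $A$. A further subsequence of $\{x_n\}$ is then $\Delta$-convergent to some $z\in\operatorname{Fix}T$. By (3.5), $f(z)\le0$ and $d(u,z)<D$, contrary to the definition of $p$. Consequently, there is $c>0$ such that $r_n\ge c$ for all but finitely many $n\in A$.

Under the assumptions of (i), the set $A$ is therefore finite. Since $s_n\le0$, it contains every $n$ with $E_n\ge\eta^2$. As $\eta$ is arbitrary, (i) follows.

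For (ii), use (2.4) with $o=p$ and put $b=a\eta^2/8$. The required inequality holds for large $n\in A$, because $r_n\ge c$, $E_n\le 2D^2$, and $\rho(b/\lambda_n)\to0$.

In the remaining case, $4s_n\ge E_n\ge\eta^2$. Put $q=2\sqrt{s_n}\ge\eta$. Then $1+d(x_n,p)\le1+q\le2q/\eta$ and $-f(x_n)=q^2/(4\lambda_n)$. By (2.4) and (2.3),
$$
r_n\ge\rho\left(\frac q\eta\cdot\frac b{\lambda_n}\right)\ge\frac q\eta\,\rho(b/\lambda_n)\ge q\,\rho(b/\lambda_n).
$$
Squaring completes the proof. □

We can now prove the main theorem. The convergence in case (a) is Theorem 1.1, which our argument recovers along the way. The new case is (b).

**Theorem 3.3.** *Let $X$ be a Hadamard space with convex half-spaces, $(f,T)$ a solvable pair on $X$, and $\{\lambda_n\}$ a parameter sequence. Suppose that one of the following holds:*

(a) *$f_*=\inf_Xf$;*

(b) *$(f,T)$ admits a gauge $\rho$ and $\{\lambda_n\}$ is $\rho$-slow.*

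*Then, for all $u,x_1\in X$, the sequence generated by (1.1) is well defined and converges to $P_Su$. Moreover, $\lambda_n(f(x_n)-f_*)\to0$.*

*Proof.* Adding a constant to $f$ does not affect (1.1), so we assume $f_*=0$. We use the notation $p,D,r_n,s_n$ of Lemma 3.2, and put
$$
\Phi_n=2\lambda_nf+d(u,\cdot)^2,\qquad C_n=\bigcap_{k=1}^nX_k.
$$
Each $C_n$ is closed and convex and contains $\operatorname{Fix}T$. Thus $f_{n+1}=f+i_{C_n}$ is proper, lower semicontinuous, and convex, and the sequence is well defined. From now on $n\ge2$, so that $x_n$ minimizes $\Phi_n$ on $C_{n-1}$.

Define
$$
E_n=D^2-\Phi_n(x_n)=D^2-d(u,x_n)^2+2s_n.
$$
Since $p\in C_{n-1}$ and $\Phi_n(p)=D^2$, (2.2) gives $d(x_n,p)^2\le E_n$. Hence (3.4) holds. Also $|d(u,x_n)-D|\le\sqrt{E_n}$, so the identity $2s_n=E_n+d(u,x_n)^2-D^2$ implies
$$
|s_n|\le E_n+D\sqrt{E_n}.\tag{3.6}
$$
Both conclusions will therefore follow from $E_n\to0$.

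Because $x_{n+1}\in X_n$, we have $r_n\le2d(x_n,x_{n+1})$. Because $x_{n+1}\in C_{n-1}$, (2.2) gives
$$
\Phi_{n+1}(x_{n+1})=\Phi_n(x_{n+1})-2\gamma_ns_{n+1}\ge\Phi_n(x_n)+\frac{r_n^2}4-2\gamma_ns_{n+1}.
$$
That is,
$$
E_{n+1}\le E_n-\frac{r_n^2}4+2\gamma_ns_{n+1}.\tag{3.7}
$$
In case (a) we have $s_n\le0$, so $\sum_nr_n^2<\infty$ and Lemma 3.2(i) applies.

Assume (b). Fix $\eta\in\,]0,1]$, take $b$ from Lemma 3.2(ii), and put $K=2(1+D/\eta)$. Since $\gamma_k\to0$, there is $k_0\ge2$ such that, for $k\ge k_0$, that lemma applies and $K\gamma_k\le1/2$. For such $k$,
$$
(1-K\gamma_k)^{-1}\le\exp(2K\gamma_k)\le(\lambda_{k+1}/\lambda_k)^{2K}.
$$
If $E_{k+1}\ge\eta^2$, then $2s_{k+1}\le KE_{k+1}$ by (3.6), and (3.7) yields
$$
E_{k+1}\le\left(\frac{\lambda_{k+1}}{\lambda_k}\right)^{2K}\left(E_k-\frac{r_k^2}4\right).\tag{3.8}
$$
If in addition $E_k\ge\eta^2$, then Lemma 3.2(ii) turns this into
$$
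E_{k+1}\le\left(\frac{\lambda_{k+1}}{\lambda_k}\right)^{2K}\exp\left(-\frac{\rho(b/\lambda_k)^2}4\right)E_k.\tag{3.9}
$$

Choose $\varepsilon\in\,]0,1[$ with $(1-\varepsilon)^{-2K}=2$, and put $m(n)=n-N_n(\varepsilon)+1$. Then $(\lambda_n/\lambda_k)^{2K}\le2$ for $m(n)\le k\le n$. By (2.5), all sufficiently large $n$ satisfy
$$
k_0\le m(n)<n,\qquad\exp\left(-\frac{(n-m(n))\rho(b/\lambda_n)^2}4\right)\le\frac14.
$$
Fix such an $n$. If $E_k<\eta^2$ for some $k$ with $m(n)\le k\le n$, we iterate (3.8) from the last such index and obtain $E_n\le2\eta^2$. Otherwise, (3.9) applies for $m(n)\le k<n$. Since $\rho(b/\lambda_k)\ge\rho(b/\lambda_n)$, it gives $E_n\le E_{m(n)}/2$. In either case,
$$
E_n\le\max\left\{2\eta^2,\ \frac12E_{m(n)}\right\}.
$$
As $m(n)<n$, induction shows that $\{E_n\}$ is bounded. As $m(n)\to\infty$, its upper limit $E$ satisfies $E\le\max\{2\eta^2,E/2\}$, and hence $E\le2\eta^2$. Letting $\eta\to0$, we obtain $E_n\to0$. □

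The next theorem shows that the condition in (b) cannot be weakened, whatever the gauge. We prescribe $T$ along the intended iterates and then apply Theorem 2.1, a familiar device in worst-case analysis; see, for example, [15].

**Theorem 3.4.** *Let $\rho$ be a gauge and $\{\lambda_n\}$ a parameter sequence that is not $\rho$-slow. Then there are a solvable pair $(f,T)$ on $H=\ell^2$ admitting $\rho$ and points $u,x_1\in H$ such that the sequence generated by (1.1) does not converge even weakly.*

*Moreover, $f$ can be taken to be a continuous linear function plus $i_Q$, where $Q$ is bounded, closed, and convex, in such a way that, for some $a>0$,*
$$
f_*-f(x)=d(x,S),\qquad\|x-Tx\|\ge\rho(a\,d(x,S))\qquad(x\in Q).\tag{3.10}
$$

*Proof.* There are $\varepsilon\in\,]0,1[$ and $M>0$ such that $N_n(\varepsilon)\rho(\varepsilon/\lambda_n)^2\le M$ for infinitely many $n$. By monotonicity, we may assume $\varepsilon\le1/2$. Put $n_0=0$, and choose $n_1<n_2<\cdots$ among these indices so that the numbers $\ell_j=\lambda_{n_j}$ and $t_j=(1-\varepsilon)\ell_j$ satisfy
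$$
t_j\ge\lambda_{n_{j-1}+1},\qquad t_j^2\ge n_{j-1}+1,\qquad t_{j+1}\ge4t_j\qquad(j\ge1).
$$
Let
$$
I_j=\{n\le n_j\mid\lambda_n>t_j\},\qquad I=\bigcup_{j\ge1}I_j,\qquad J=I\setminus\{n_1,n_2,\dots\}.
$$
Every element of $I_j$ exceeds $n_{j-1}+1$. By (2.3), the numbers $\beta_j=\ell_j\rho(\varepsilon/\ell_j)$ are nonincreasing. For $n\in I_j$, put $\alpha_n=\beta_j/\beta_1$. Then $\alpha_n\in\,]0,1]$ is nonincreasing on $I$, and
$$
\sum_{n\in I_j}\alpha_n^2\le\frac{M\ell_j^2}{\beta_1^2}.\tag{3.11}
$$

*The function and the intended iterates.* Write an orthonormal basis of $H$ as $u,v,w,e_1,e_2,\dots$. The vector $u$ will be the anchor. Let $Q$ consist of all $x\in H$ such that
$$
\|x\|\le1,\quad\langle x,w\rangle=0,\quad\langle x,v\rangle\ge0,\quad\langle x,u+t_1v\rangle\le0,\quad\langle x,e_k\rangle\le0\ \ (k\in\mathbb N).
$$
Put
$$
f=-\langle\cdot,v\rangle+i_Q,\qquad F=\{x\in Q\mid\langle x,v\rangle=0\}.
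$$
We write $t_+=\max\{t,0\}$. For $n_{j-1}<n\le n_j$, define
$$
q_n=v-t_ju-\sum_{k\in J,\ k<n}\alpha_ke_k,\qquad y_n=\frac{(\lambda_n-t_j)_+}{\|q_n\|^2},\qquad x_n=y_nq_n.
$$
Thus $y_n>0$ for $n\in I$, and $x_n=0$ for $n\notin I$. In particular, $x_1=0$. Since $\|q_n\|\ge t_j$ and $\lambda_n-t_j\le\varepsilon\ell_j$, we have
$$
\|x_n\|\le\frac\varepsilon{1-\varepsilon}\le1,\qquad y_n\le\frac{4\varepsilon}{\ell_j}.\tag{3.12}
$$
It follows that $x_n\in Q$.

*The mapping.* For $n\in I$, put $c_n=\alpha_ny_n>0$ and
$$
b_n=\begin{cases}\alpha_nv+e_n&(n\in J),\\ \alpha_n(v+u/t_{j+1})&(n=n_j).\end{cases}
$$
Let $m,n\in I$ with $m<n$. If $m\in J$, then $\langle b_m,q_n\rangle=0$. If $m=n_i$ and $n\in I_j$, then $j\ge i+1$ and $\langle b_m,q_n\rangle=\alpha_m(1-t_j/t_{i+1})\le0$. Also $\langle b_n,q_m\rangle\le\alpha_n\le\alpha_m$. Hence
$$
\langle b_m,x_n\rangle\le0,\qquad\langle b_n,x_m\rangle\le c_m,\qquad\langle b_m,b_n\rangle\ge0.\tag{3.13}
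$$
For every $n\in I$, the definitions and the inequalities $t_{j+1}\ge4t_j\ge4$ give
$$
\|b_n\|^2\le2,\qquad\langle b_n,x_n\rangle\ge\frac34c_n,\qquad\langle b_n,z\rangle\le0\quad(z\in F).\tag{3.14}
$$
We may therefore define
$$
h_n=\left(\frac{c_n}2\langle b_n,x_n\rangle-\frac{c_n^2}{16}\|b_n\|^2\right)^{1/2}\ge\frac{c_n}2,
\qquad x_n'=x_n-\frac{c_n}4b_n+h_nw.
$$
The choice of $h_n$ ensures that $\|x_n'\|=\|x_n\|$. For $m<n$ in $I$, (3.13) gives
$$
\begin{aligned}
\langle x_m',x_n'\rangle-\langle x_m,x_n\rangle
&=-\frac{c_m}4\langle b_m,x_n\rangle-\frac{c_n}4\langle b_n,x_m\rangle+\frac{c_mc_n}{16}\langle b_m,b_n\rangle+h_mh_n\\
&\ge-\frac{c_mc_n}4+h_mh_n\ge0.
\end{aligned}
$$
Thus $\|x_m'-x_n'\|\le\|x_m-x_n\|$. For $z\in F$, (3.14) gives $\langle x_n',z\rangle\ge\langle x_n,z\rangle$, and thus $\|x_n'-z\|\le\|x_n-z\|$. By Theorem 2.1, there is a nonexpansive $T_0\colon H\to H$ that fixes every point of $F$ and maps $x_n$ to $x_n'$ for $n\in I$.

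To obtain the error bound, put $\kappa=2\varepsilon/\beta_1$ and consider the closed convex set
$$
G=\{x\in H\mid\langle x,w\rangle\ge\kappa\rho(\langle x,v\rangle_+/4)\}.
$$
It contains $F$. For $n\in I_j$ we have $\langle x_n',v\rangle\le y_n$, while (2.3) and (3.12) give
$$
\kappa\rho(y_n/4)\le\kappa\,\frac{y_n\ell_j}{4\varepsilon}\,\rho(\varepsilon/\ell_j)=\frac{c_n}2\le h_n.
$$
So $x_n'\in G$. Therefore $T=P_GT_0$ is nonexpansive, fixes every point of $F$, and satisfies $Tx_n=x_n'$ for $n\in I$.

*The error bound.* Let $x\in Q$ and $y=\langle x,v\rangle\in[0,1]$. If $\|x-Tx\|<y/2$, then $\langle Tx,v\rangle\ge y/2$, and hence
$$
\|x-Tx\|\ge\langle Tx,w\rangle\ge\kappa\rho(y/8).
$$
With $a=\min\{1/8,\ \kappa/8,\ 1/(2\rho(1))\}$, it follows from (2.3) that, in all cases,
$$
\|x-Tx\|\ge\min\{y/2,\ \kappa\rho(y/8)\}\ge\rho(ay).
$$
Consequently $Q\cap\operatorname{Fix}T=F$, $f_*=0$, and $S=F$. Since $x-yv\in F$, we have $d(x,S)=y=-f(x)$. This proves (3.10), which implies that $(f,T)$ admits $\rho$.

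*The generated sequence.* We show by induction that (1.1), started at $x_1=0$, produces the points $x_n$ defined above. Let $n\ge2$ with $n_{j-1}<n\le n_j$, and suppose that this is true for all smaller indices $k$. For $k\notin I$, we have $X_k=H$. For $k\in I$, the equality $\|x_k'\|=\|x_k\|$ gives
$$
Q\cap X_k=\{z\in Q\mid\langle b_k,z\rangle\le0\}.
$$
Thus $x_n\in Q\cap\bigcap_{k<n}X_k$, by (3.13) if $n\in I$ and trivially otherwise. Let $z$ be any point of this intersection, and put $y=\langle z,v\rangle\ge0$. Then
$$
\langle z,u\rangle\le-t_jy,\qquad\langle z,e_k\rangle\le-\alpha_ky\quad(k\in J,\ k<n).
$$
The first inequality comes from $Q$ if $j=1$, and from $X_{n_{j-1}}$ if $j\ge2$. Hence
$$
\begin{aligned}
2\lambda_nf(z)+\|z-u\|^2&\ge-2\lambda_ny+y^2+(1+t_jy)^2+y^2\sum_{k\in J,\ k<n}\alpha_k^2\\
&=1-2(\lambda_n-t_j)y+\|q_n\|^2y^2.
\end{aligned}
$$
The last expression is minimized over $y\ge0$ at $y_n$, and equality holds for $z=x_n$. Therefore $x_n=R_{\lambda_nf_n}u$.

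Finally, (3.11) gives
$$
\|q_{n_j}\|^2\le1+t_j^2+n_{j-1}+\frac{M\ell_j^2}{\beta_1^2}\le\left(2+\frac M{\beta_1^2}\right)\ell_j^2,
$$
so that
$$
\langle x_{n_j},u\rangle=-\frac{\varepsilon\ell_jt_j}{\|q_{n_j}\|^2}\le-\frac{\varepsilon(1-\varepsilon)}{2+M/\beta_1^2}<0
$$
for every $j$. On the other hand, $x_{n_j+1}=0$ for every $j$. Hence $\{x_n\}$ has no weak limit. □

On a general Hadamard space, the sets $X_n$ need not be convex. We then replace their indicator functions by quadratic lower bounds that are valid on $\operatorname{Fix}T$. Maintaining quadratic lower bounds is a known technique in Euclidean optimization; see [5, 6].

**Theorem 3.5.** *Let $(f,T)$ be a solvable pair on an arbitrary Hadamard space $X$, and let $\{\lambda_n\}$ be a parameter sequence. Suppose either that $f_*=\inf_Xf$, or that $(f,T)$ admits a gauge $\rho$ and*
$$
\frac{\gamma_n}{\rho(\varepsilon/\lambda_{n+1})^2}\to0\qquad\text{for every }\varepsilon>0.\tag{3.15}
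$$
*For $u\in X$, put $g_1=2\lambda_1f+d(u,\cdot)^2$ and*
$$
\begin{aligned}
x_n&=\operatorname*{argmin}_Xg_n,\\
g_{n+1}&=\max\{g_n,\ g_n(x_n)+d(Tx_n,\cdot)^2\}+2(\lambda_{n+1}-\lambda_n)f
\end{aligned}\tag{3.16}
$$
*for $n\in\mathbb N$, omitting the last term when $\lambda_{n+1}=\lambda_n$. Then $\{x_n\}$ is well defined and converges to $P_Su$.*

*Proof.* Adding a constant to $f$ changes each $g_n$ by a constant, so we assume $f_*=0$. We keep the notation $p,D,r_n,s_n,\Phi_n$ from the proof of Theorem 3.3.

We claim that each $g_n$ is lower semicontinuous, satisfies (2.1), and satisfies $g_n\ge\Phi_n$ and $g_n(p)=D^2$. This is clear for $n=1$. If it holds for $n$, then $x_n$ exists, and (2.2) gives
$$
g_n(x_n)+d(Tx_n,p)^2\le g_n(x_n)+d(x_n,p)^2\le g_n(p).
$$
Hence $g_{n+1}(p)=D^2$. The other properties pass to $g_{n+1}$ directly from (3.16). This proves the claim, and shows that $E_n=D^2-g_n(x_n)$ satisfies (3.4).

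Let $\delta_n=\max\{d(x_n,x_{n+1}),\,d(Tx_n,x_{n+1})\}$. By (2.2) and (3.16),
$$
g_{n+1}(x_{n+1})\ge g_n(x_n)+\delta_n^2-2\gamma_ns_{n+1}.
$$
Also $r_{n+1}\le d(x_{n+1},Tx_n)+d(Tx_n,Tx_{n+1})\le2\delta_n$. Thus
$$
E_{n+1}\le E_n-\frac{r_{n+1}^2}4+2\gamma_ns_{n+1}.\tag{3.17}
$$
If $f_*=\inf_Xf$, then $\sum_nr_n^2<\infty$, and Lemma 3.2(i) gives $E_n\to0$.

In the other case, fix $\eta\in\,]0,1]$ and put $W_n=\max\{E_{n+1},4s_{n+1}\}$. By Lemma 3.2(ii) and (3.15), we have $r_{n+1}^2\ge4\gamma_nW_n$ for all large $n$ with $E_{n+1}\ge\eta^2$. For these $n$, (3.17) gives
$$
E_{n+1}\le E_n-\frac{\gamma_nW_n}2\le E_n-\frac{\gamma_n\eta^2}2.
$$
Since $\prod_{k<n}(1-\gamma_k)=\lambda_1/\lambda_n\to0$, we have $\sum_n\gamma_n=\infty$. Hence $E_n<\eta^2$ for arbitrarily large $n$. The same inequality shows that, for large $n$, $E_n<\eta^2$ implies $E_{n+1}<\eta^2$. Therefore $E_n\to0$, and $x_n\to p$ by (3.4). □

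We note that (3.15) implies that $\{\lambda_n\}$ is $\rho$-slow. Indeed, fix $\varepsilon\in\,]0,1[$ and put $m=n-N_n(\varepsilon)+1$. For large $n$, we have $m\ge2$ and $\lambda_{m-1}\le(1-\varepsilon)\lambda_n<\lambda_m$. Hence
$$
\varepsilon\le\sum_{k=m-1}^{n-1}\gamma_k\le N_n(\varepsilon)\rho(\varepsilon/\lambda_n)^2\sup_{k\ge m-1}\frac{\gamma_k}{\rho(\varepsilon(1-\varepsilon)/\lambda_{k+1})^2},
$$
and the supremum tends to $0$.

We conclude with three consequences. The first shows that suitable parameters always exist, but that for (1.1) they must depend on the problem.

**Corollary 3.6.** *For every solvable pair on a Hadamard space $X$, there is a strictly increasing parameter sequence for which (3.16) converges to $P_Su$ for all $u\in X$. If $X$ has convex half-spaces, then (1.1) with the same parameters also converges to $P_Su$ for all $u,x_1\in X$. On the other hand, no parameter sequence makes (1.1) converge for all solvable pairs on $\ell^2$ and all $u,x_1$.*

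*Proof.* Take a gauge $\rho$ from Lemma 3.1, and put
$$
\lambda_1=1,\qquad\lambda_{n+1}=\lambda_n+\rho(\lambda_n^{-2})^2.
$$
This sequence is strictly increasing. It diverges, since otherwise its increments would be bounded away from $0$. The increments are at most $\rho(1)^2$, so for each $\varepsilon>0$ we eventually have $\lambda_n^{-2}\le\varepsilon/\lambda_{n+1}$. The quotient in (3.15) is then at most $1/\lambda_{n+1}$, and Theorems 3.3 and 3.5 apply.

For the last assertion, let $\{\lambda_n\}$ be any parameter sequence, and put
$$
\rho(t)=\int_0^t\frac{ds}{1+\#\{k\mid\lambda_k\le1/s\}}.
$$
The integrand is positive and nondecreasing, so $\rho$ is a gauge, and $\rho(1/\lambda_n)\le1/(n\lambda_n)$. Since $N_n(\varepsilon)\le n$, the sequence is not $\rho$-slow, and Theorem 3.4 applies. □

For Hölder error bounds we obtain the exact range of exponents.

**Corollary 3.7.** *Let $\theta\in\,]0,1]$, $\sigma>0$, and $\lambda_n=n^\sigma$. Then the following are equivalent:*

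(a) *$\sigma<\theta/2$;*

(b) *on every Hadamard space $X$ with convex half-spaces, (1.1) converges to $P_Su$ for all $u,x_1\in X$ and every solvable pair satisfying (3.1) on $X$ for some $L>0$.*

*Proof.* Let $\rho(t)=t^{1/\theta}$. We have $N_n(\varepsilon)/n\to1-(1-\varepsilon)^{1/\sigma}>0$ and $\rho(\varepsilon/\lambda_n)^2=\varepsilon^{2/\theta}n^{-2\sigma/\theta}$. Thus $\{\lambda_n\}$ is $\rho$-slow exactly when (a) holds. In that case, Lemma 3.1 and Theorem 3.3 give (b). Otherwise Theorem 3.4 gives a counterexample, which satisfies (3.1) with $L=1/a$ by (3.10). □

Finally, a logarithmic sequence needs only a local bound, and no knowledge of its constant or exponent.

**Corollary 3.8.** *Let $(f,T)$ be a solvable pair on a Hadamard space $X$. Suppose that (3.1) holds near one point of $S$ for some $L>0$ and $\theta\in\,]0,1]$, and let $\lambda_n=\log(n+1)$. Then (3.16) converges to $P_Su$ for every $u\in X$. If $X$ has convex half-spaces, the same holds for (1.1) with any $x_1\in X$.*

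*Proof.* By Lemma 3.1, the pair admits $\rho(t)=t^{2/\theta}$. The quotient in (3.15) is $O((\log n)^{4/\theta}/n)$, so Theorems 3.3 and 3.5 apply. □
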